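# Lossless Declassification of Items under Item-Oriented Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-Oriented Personalized Local Differential Privacy (IPLDP) gives each of $k$ sensitive items its own budget and requires every answer to be an item. Its standard mechanism, Item-Oriented Personalized Randomized Response (IPRR), can have $l_2$ loss of order $k$ times that of other IPLDP mechanisms. We ask which mechanisms allow a sensitive item to be *declassified* after collection, so that the server ends up exactly as if the item had never been sensitive. We consider invertible mechanisms with the empirical estimator. If any one item can be declassified by contacting only the users who reported it, the mechanism is a stopped random walk. In this class IPRR exactly minimizes the $l_2$ loss, for all budgets and all distributions. If all users may be contacted and items are declassified from least to most sensitive, the worst-case loss of IPRR is still optimal within a factor $O(\min\{L,\log k\})$, where $L$ is the number of distinct budgets. Finally, for equal budgets $\varepsilon\le1$ and a fixed order of declassification, allowing $s<k$ spare answers makes the optimal loss for $n$ users $\Theta\big(k^2/(n(s+1)\varepsilon^2)\big)$.

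**Keywords:** Discrete distribution estimation · Local differential privacy · Declassification · Randomized response

## 1 Introduction

Estimating the distribution of a categorical attribute is a basic task under Local Differential Privacy (LDP). Categories are seldom equally sensitive, and their sensitivity can change. For instance, a health survey may protect every diagnosis at first, and later decide that one of them is routine. The collector would then like the accuracy it would have had if that diagnosis had never been protected.

Li, Zhu, Zhang and Xie [9] introduced IPLDP, which attaches a budget to each sensitive item, and the mechanism IPRR. They assign sensitivity by rarity and treat the most frequent items as non-sensitive. Since frequencies are what the survey is meant to discover, such a classification is likely to need revision.

For one fixed classification, IPRR is far from optimal. With $k$ equal budgets $\varepsilon\le1$, its loss has order $k^2/(n\varepsilon^2)$. Hadamard response [2], which also satisfies IPLDP for suitable $k$, achieves $k/(n\varepsilon^2)$. In this paper we ask: *which IPLDP mechanisms allow the classification to be revised after collection, and how accurate can they be?* The answer reverses this comparison.

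Our main contributions, for invertible mechanisms and the empirical estimator, are:

1. We characterize the mechanisms in which any item can be declassified by contacting only the users who reported it. They are the stopped random walks (Theorem 1).
2. We prove that IPRR has the smallest $l_2$ loss in this class, for every budget set and every distribution. It is the unique minimizer at distributions with full support (Theorem 2).
3. We allow all users to be contacted, with items declassified from least to most sensitive. The worst-case loss of IPRR remains optimal within a factor $O(\min\{L,\log k\})$. For a fixed common budget $\varepsilon$, the factor is at most $(1+e^{-\varepsilon})^2+o(1)$ as $k\to\infty$ (Theorem 3).
4. We extend the model to $s$ spare answers and unbiased linear estimators. For equal budgets $\varepsilon\le1$ and a fixed order, we determine the optimal loss up to absolute constants (Theorem 4).

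Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines declassification and Section 5 gives the characterization. Section 6 bounds the loss, Section 7 compares the bounds numerically, and Section 8 concludes. The proofs are in the appendices.

## 2 Related Work

Murakami and Kawamoto [10] introduced Utility-Optimized LDP (ULDP), with one budget for all sensitive items. Acharya et al. [1] adapted Hadamard response to this setting. Subset selection [16] and block designs [12] are optimal under LDP, and Yoon et al. [17] found the exact asymptotic optimum under ULDP. By their results, randomized response on $k\ge4$ sensitive items is optimal at low privacy, but not when $e^\varepsilon<\sqrt{(k-1)(k-2)/2}$. Pastore and Gastpar [13] study square invertible LDP channels. Agrawal and Haritsa [3] show that randomized response has the least condition number in a class of symmetric matrices. These works keep the sensitive set fixed.

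Lossless changes of a single privacy level were studied by Xiao et al. [15], Koufogiannis et al. [8], Pan [11] and Andersson et al. [4]. Wang et al. [14] treat several privacy levels for the subset mechanism. We borrow the notion of losslessness from this line of work, but we vary the sensitive set. To our knowledge, no earlier lower bound shows that this forces the quadratic loss of randomized response.

The correspondence between inverse M-matrices, killed Markov chains and last-exit distributions is classical [5]. What is new here is its equivalence with declassification. Our use of determinants was suggested by Goodman's inequality for continuous-time Markov chains [6].

## 3 Preliminaries

### 3.1 Problem Statement

Each of $n$ users independently draws an item from a distribution $p$ on a finite set $\mathcal D$. The sensitive items form $\mathcal D_S=\{1,\dots,k\}$ with $k\ge2$, and have finite budgets $0<\varepsilon_1\le\dots\le\varepsilon_k$. The remaining items form $\mathcal D_N$, which may be empty. A mechanism is a stochastic matrix $Q$ with entry $Q(y|x)$ in row $x$ and column $y$. We write $\delta_x$ for the unit vector at $x$.

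### 3.2 IPLDP and IPRR

**Definition 1 (IPLDP [9]).** For $A\subseteq\mathcal D_S$, a mechanism from $\mathcal D$ to $\mathcal D$ is *$A$-private* if:

1. for $y\in A$ and all $x,x'$, we have $Q(y|x)\le e^{\varepsilon_y}Q(y|x')$;
2. for $y\notin A$, we have $Q(y|y)>0$, and $Q(y|x)=0$ for all $x\ne y$.

Put $r_x=1/(e^{\varepsilon_x}-1)$ on $\mathcal D_S$, $r_x=0$ on $\mathcal D_N$, and $Z=1+\sum_x r_x$. IPRR is the $\mathcal D_S$-private mechanism
$$Q_{\rm IPRR}(y|x)=\frac{r_y+\mathbf 1[x=y]}{Z}.$$

### 3.3 Distribution Estimation and Utility Evaluation

The distribution is identifiable exactly when $Q$ is invertible. Let $\Theta=Q^{-1}$. The empirical estimate $\hat p$ averages the rows of $\Theta$ indexed by the users' answers. It is unbiased, and its normalized $l_2$ loss is
$$V(Q,p)=n\,\mathbb E\|\hat p-p\|_2^2=\sum_x\operatorname{Var}(\Theta_{Yx}),\qquad Y\sim pQ.$$
We write $V(Q)=\max_pV(Q,p)$. For IPRR, $\Theta=ZI-\mathbf 1r^\top$, and by [9, Theorem 3]
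$$V(Q_{\rm IPRR},p)=Z^2-\sum_x(p_x+r_x)^2.\tag{1}$$

## 4 Declassification

### 4.1 Definition

**Definition 2.** Let $Q$ be $A$-private and $j\in A$. An $(A\setminus\{j\})$-private mechanism $Q'$ is a *declassification of $j$* from $Q$ if $Q=Q'T$ for a stochastic matrix $T$. It is *local* if $T(y|z)=0$ whenever $y\notin\{z,j\}$.

Operationally, a user with item $x$ and old answer $y$ sends a new answer $z$ with probability $Q'(z|x)T(y|z)/Q(y|x)$. Then $z$ has law $Q'(\cdot|x)$, and given $z$ the old answer says nothing more about $x$. Conversely, any second answer with these two properties yields such a $T$. Locality means that only users who answered $j$ change their answers.

The definition can also be read backwards. If $j$ newly becomes sensitive, the server can convert its stored answers by applying $T$.

**Definition 3.** Let $Q$ be $\mathcal D_S$-private.

1. $Q$ is *locally declassifiable* if every $j\in\mathcal D_S$ has a local declassification from $Q$.
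2. $Q$ is *declassifiable* if there is a chain $Q^{(k)}=Q,Q^{(k-1)},\dots,Q^{(1)}$ in which $Q^{(j)}$ is $\{1,\dots,j\}$-private and $Q^{(j-1)}$ is a declassification of $j$ from $Q^{(j)}$.

For invertible $Q$, the first property implies the second, by Theorem 1.

### 4.2 Relationship with Input Protection

IPLDP alone does not give the *holder* of item $x$ the budget $\varepsilon_x$. Take two items with $\varepsilon_1<\varepsilon_2$, and let $Q(2|1)=\eta e^{\varepsilon_2}$ and $Q(2|2)=\eta$. For small $\eta$ this satisfies IPLDP, yet answer 2 multiplies the odds of item 1 by $e^{\varepsilon_2}$. Declassification excludes this.

**Lemma 1.** *If $Q=Q'T$ with $T$ stochastic and $Q'$ $\{x\}$-private, then $Q(y|x)\le e^{\varepsilon_x}Q(y|x')$ for all $x',y$.*

## 5 Locally Declassifiable Mechanisms

A *stopped walk* is a Markov chain on $\mathcal D$ that starts at the user's item and stops after finitely many steps almost surely.

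**Theorem 1.** *For an invertible $\mathcal D_S$-private mechanism $Q$, the following are equivalent.*

*(a) $Q$ is locally declassifiable.*

*(b) $Q^{-1}$ has no positive entry off the diagonal.*

*(c) $Q$ reports the final state of a stopped walk.*

*In this case the items can be locally declassified one after another, in any order. When the set $A$ remains sensitive, the user reports the last state of the walk that lies in $A$, or the true item if the walk avoids $A$.*

By Lemma 1, these mechanisms protect every sensitive input with its own budget. IPRR is the walk that at each step stops with probability $1/Z$ and jumps to $x$ with probability $r_x/Z$. Any other walk whose final state satisfies Definition 1 is also allowed, for example one that prefers jumps between related diagnoses.

## 6 Utility Analysis

### 6.1 Local Declassification

No other walk improves on IPRR, even if it is designed with knowledge of $p$.

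**Theorem 2 (exact optimality).** *Let $Q$ be invertible and locally declassifiable. Then $V(Q,p)\ge V(Q_{\rm IPRR},p)$ for every $p$. If $p$ has full support, equality holds only for $Q=Q_{\rm IPRR}$.*

Li et al. pose the minimization of the $l_2$ loss over IPLDP mechanisms, and obtain IPRR by restricting the form of $Q$ [9, Section 5.1]. Theorem 2 shows that IPRR solves this problem exactly among locally declassifiable mechanisms.

### 6.2 General Declassification

Without locality, $Q^{-1}$ may have any sign pattern, so we use volume instead. Let $M$ be a mechanism whose rows $1,\dots,j$ have a common support $\mathcal Z$. Define
$$v(z)=\Big(\frac{M(z|x)}{M(z|1)}\Big)_{x=1}^{j},\qquad \Phi_j(M)=\sum_{S\subseteq\mathcal Z,\ |S|=j}\big|\det\,(v(z))_{z\in S}\big| .$$
We call a vector function $\theta$ of one answer *unbiased* if $\sum_yQ(y|x')\theta_x(y)=\mathbf 1[x=x']$ for all $x,x'$. The rows of $Q^{-1}$ are an example. Let $\sigma_x^2$ be the variance of $\theta_x(Y)$ when $p=\delta_1$.

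**Lemma 2.** *If $Q=MT$ with $T$ stochastic, and $\theta$ is unbiased for $Q$, then $\Phi_j(M)^2\prod_{x=2}^j\sigma_x^2\ge j^j$.*

Along a chain, each simplex of likelihood vectors lies in a prism over the previous one. This limits its volume.

**Lemma 3.** *Let $Q$ be invertible and declassifiable, and put $h_j=e^{\varepsilon_j}-e^{-\varepsilon_1}$. Then $\Phi_j(Q^{(j)})\le h_2h_3\cdots h_j$ for $2\le j\le k$.*

**Theorem 3.** *Let $Q$ be invertible and declassifiable, and let the budgets take $L$ distinct values. Then*
$$V(Q)\ \ge\ \frac1{4e}\sum_{j=2}^k j\,r_j^2,\tag{2}$$
$$V(Q_{\rm IPRR})\ \le\ \big(10+4e\min\{2L,\ln k\}\big)\,V(Q).\tag{3}$$
*If all budgets equal $\varepsilon$, then*
$$V(Q)\ \ge\ \frac{k(k-1)}{(e^\varepsilon-e^{-\varepsilon})^2}.\tag{4}$$
*Hence $V(Q_{\rm IPRR})\le\big((1+e^{-\varepsilon})^2+o(1)\big)V(Q)$ as $k\to\infty$ with $\varepsilon$ fixed.*

The experiments in [9] use four budget levels, so (3) gives an absolute constant in that setting.

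### 6.3 Spare Answers

The quadratic loss comes from IPLDP's rule of one answer per item. To measure the effect of this rule, let all budgets equal $\varepsilon$.

A *chain with $s$ spare answers* is a sequence $Q^{(1)},\dots,Q^{(k)}$ with $Q^{(j)}=Q^{(j-1)}T_j$ for stochastic $T_j$, where $Q^{(j)}$ has two kinds of answers:

- at most $j+s$ *protected* answers, each with likelihood ratio at most $e^\varepsilon$ between any two items;
- one *revealing* answer for each item outside $\{1,\dots,j\}$, which only that item produces.

Each stage satisfies ULDP. Let $V^*(s)$ be the infimum of $\max_p\sum_x\operatorname{Var}\theta_x(Y)$ over all such chains and all $\theta$ unbiased for $Q^{(k)}$.

**Theorem 4.** *For equal budgets $\varepsilon\le1$ and $0\le s\le k-1$,*
$$\frac{k(k-1)}{2^{14}(s+1)\sinh^2\varepsilon}\ \le\ V^*(s)\ \le\ \frac{80\,k^2}{(s+1)\,\varepsilon^2}.$$

Thus a chain reaches the order $k/\varepsilon^2$, which is optimal without declassification [16], only if it has $\Omega(k)$ spare answers.

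## 7 Evaluation

We compare closed-form values and run no simulations. Let $\mathcal D=\mathcal D_S$ and $k=2^t-1$, with equal budgets $\varepsilon$. The construction in Appendix B.5 with one block is Hadamard response. It has exactly $k$ answers, so it satisfies IPLDP, and its loss is at most $k\coth^2(\varepsilon/2)$. By (4), every invertible declassifiable mechanism is worse by a factor of at least $(k-1)/(16\cosh^4(\varepsilon/2))$.

**Table 1.** Worst-case normalized loss at $\varepsilon=1$, rounded.

| $k$ | Hadamard response (upper bound) | Declassifiable (lower bound) | IPRR |
|---|---|---|---|
| 63 | 296 | 707 | 1,396 |
| 255 | 1,195 | 11,724 | 22,234 |
| 1023 | 4,791 | 189,252 | 355,300 |

## 8 Conclusion

Requiring that items can be declassified after collection explains the form of IPRR. It is exactly optimal under local declassification, and optimal within $O(\min\{L,\log k\})$ under general declassification in order of sensitivity. We have not determined whether this last factor can be replaced by an absolute constant. The trade-off for spare answers is proved only for equal budgets and a fixed order.

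## A Declassification

### A.1 Proof of Lemma 1

Row $x$ of $Q'$ is $\delta_x$, because all other columns vanish in that row. Hence $Q'(x|x')\ge e^{-\varepsilon_x}$ for every $x'$. So row $x'$ of $Q'$ dominates $e^{-\varepsilon_x}$ times row $x$, entry by entry. Multiplying by $T$ preserves this. ∎

### A.2 Proof of Theorem 1

*(a) ⇒ (b).* If $j\in\mathcal D_N$, column $j$ of $Q$ is a positive multiple of $\delta_j$, and so is column $j$ of $\Theta$.

Let $j\in\mathcal D_S$ and take a local declassification $Q=Q'T$. For $y\ne j$ we have $Q(y|\cdot)=T(y|y)Q'(y|\cdot)$, and $T(y|y)>0$ by invertibility. Also $T(j|j)=1$, and $Q'(j|\cdot)=\tau\delta_j$ with $\tau>0$. Therefore
$$Q(j|\cdot)=\tau\delta_j+\sum_{y\ne j}c_y\,Q(y|\cdot),\qquad c_y=\frac{T(j|y)}{T(y|y)}\ge0 .$$
So column $j$ of $\Theta$ is $\big(\delta_j-\sum_{y\ne j}c_y\delta_y\big)/\tau$.

*(b) ⇒ (c).* The rows of $\Theta$ sum to 1, so $\Theta_{yy}\ge1$. Put $\kappa_y=1/\Theta_{yy}$ and $P=I-\operatorname{diag}(\kappa)\Theta$. Then $P\ge0$, with row sums $1-\kappa_y<1$.

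Consider the walk that moves by $P$ and stops at $y$ with probability $\kappa_y$. Its matrix of expected visit counts is $G=(I-P)^{-1}$. Its final state has law $G\operatorname{diag}(\kappa)=Q$.

*(c) ⇒ (a), and the last assertion.* Write $Q=G\operatorname{diag}(\kappa)$ as above. Invertibility gives $\kappa>0$. For $y\in\mathcal D_N$ and $x\neq y$ we then have $G(x,y)=0$, so the walk never enters $y$ from another state.

Let $Y_A$ be the answer described in the theorem, with the starting state counted as a visit. Let $Q^A$ be its law. By the previous paragraph, $Q^{\mathcal D_S}=Q$.

For $y\in A$, summing over the time of the last visit gives
$$Q^A(y|x)=G(x,y)\,\Pr\nolimits_y(\text{no later visit to }A).$$
So column $y$ of $Q^A$ is a positive multiple of column $y$ of $Q$. For $y\notin A$, only item $y$ produces the answer $y$, and it does so with probability at least $\kappa_y$. Hence $Q^A$ is $A$-private.

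Let $j\in A$ and $A'=A\setminus\{j\}$, and condition on $Y_{A'}=z$.

- If $z\in A'$, the path after its last visit to $A'$ is the walk from $z$ conditioned not to return to $A'$, whatever the starting item. This path determines $Y_A$.
- If $z\notin A'$, the starting item must be $z$.

In both cases the conditional law $T(\cdot|z)$ of $Y_A$ depends only on $z$, so $Q^A=Q^{A'}T$. Finally, $Y_A\ne j$ implies $Y_A=Y_{A'}$, so $T$ is local. ∎

## B Utility Analysis

### B.1 Proof of Theorem 2

By continuity we may assume that $p$ has full support. Then $m=pQ$ has all entries in $(0,1)$. Put $u=p+r$, so that $\sum_yu_y=Z$.

Fix $y$, and let $t=\Theta_{yy}$, $q=Q(y|y)$ and $b=\min_xQ(y|x)$. By Theorem 1, the other entries in row $y$ of $\Theta$ are nonpositive, and they sum to $1-t$. Thus $(\Theta Q)_{yy}=1$ gives
$$tq-(t-1)b\ge1.\tag{5}$$
Privacy gives $r_y(q-b)\le b$, which is trivial when $r_y=0$. Combining this with (5),
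$$(t+r_y)\,b\ \ge\ r_y\big(t(q-b)+b\big)\ \ge\ r_y .$$
Substituting $b\ge r_y/(t+r_y)$ into (5) gives $q\ge(1+r_y)/(t+r_y)$. Therefore
$$m_y\ \ge\ p_yq+(1-p_y)b\ \ge\ \frac{u_y}{t+r_y},\qquad\text{so}\qquad t-p_y\ \ge\ \frac{u_y(1-m_y)}{m_y}.\tag{6}$$

The variable $\Theta_{Yy}$ has mean $p_y$, and equals $t$ on the event $Y=y$, which has probability $m_y$. Conditioning on whether this event occurs, and using (6),
$$\operatorname{Var}(\Theta_{Yy})\ \ge\ (t-p_y)^2\frac{m_y}{1-m_y}\ \ge\ \frac{u_y^2}{m_y}-u_y^2.\tag{7}$$
By Cauchy–Schwarz, $\sum_yu_y^2/m_y\ge Z^2$. Summing (7) over $y$ and comparing with (1) proves the inequality.

Suppose equality holds. Cauchy–Schwarz forces $m=u/Z$. Equality in (6) then forces $\Theta_{yy}=Z-r_y$. Equality in (7) forces column $y$ of $\Theta$ to be constant off the diagonal. Since its mean under $m$ is $p_y$, that constant is $-r_y$. Hence $\Theta=ZI-\mathbf 1r^\top$. ∎

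### B.2 Proof of Lemma 2

Work in $L^2(w)$ with $w=M(\cdot|1)$. Let $v_1\equiv1,v_2,\dots,v_j$ be the coordinates of $v$, and put $\varphi_x(z)=\sum_yT(y|z)\theta_x(y)$.

Unbiasedness gives $\langle\varphi_x,v_{x'}\rangle=\mathbf 1[x=x']$ for $x,x'\le j$. So the Gram matrix $\Gamma$ of the $v_x$ is invertible. The projections of the $\varphi_x$ onto the span of the $v_x$ form the dual basis, whose Gram matrix is $\Gamma^{-1}$.

For $x\ge2$, $\theta_x(Y)$ has mean zero when $p=\delta_1$. Jensen's inequality therefore gives $\sigma_x^2\ge\|\varphi_x\|^2\ge(\Gamma^{-1})_{xx}$. By Hadamard's inequality and the cofactor formula,
$$\prod_{x=2}^j\sigma_x^2\ \ge\ \det\big[(\Gamma^{-1})_{xx'}\big]_{x,x'\ge2}=\frac{\Gamma_{11}}{\det\Gamma}=\frac1{\det\Gamma}.$$
By Cauchy–Binet and the AM–GM inequality,
$$\det\Gamma=\sum_{|S|=j}\big(\det(v(z))_{z\in S}\big)^2\prod_{z\in S}w_z\ \le\ \Phi_j(M)^2\,j^{-j}.\qquad∎$$

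### B.3 Proof of Lemma 3

Each $Q^{(j)}$ is a square factor of $Q$, so it is invertible and has no zero column. Its rows $1,\dots,j$ therefore have common support $\{1,\dots,j\}$. Hence $\Phi_j:=\Phi_j(Q^{(j)})$ is a single absolute determinant, with columns $v^{(j)}(1),\dots,v^{(j)}(j)$, and $\Phi_1=1$.

Write $Q^{(j)}=Q^{(j-1)}T$. For $y\le j$, the first $j-1$ coordinates of $v^{(j)}(y)$ equal
$$\sum_{z<j}\frac{Q^{(j-1)}(z|1)\,T(y|z)}{Q^{(j)}(y|1)}\;v^{(j-1)}(z),\tag{8}$$
which is a convex combination. The last coordinate is at most $e^{\varepsilon_y}\le e^{\varepsilon_j}$ by privacy. It is at least $e^{-\varepsilon_1}$ by Lemma 1 with $Q'=Q^{(1)}$. So every column lies in the prism
$$\operatorname{conv}\{v^{(j-1)}(z):z<j\}\times[e^{-\varepsilon_1},e^{\varepsilon_j}].$$

The determinant is linear in each column. Its absolute value is thus maximized when every column is some $v^{(j-1)}(z)$ followed by an endpoint of the interval.

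If that determinant is nonzero, all $j-1$ values of $z$ occur, and exactly one occurs twice. Subtracting those two columns leaves $(0,\dots,0,\pm h_j)$. Expanding along this column gives $\Phi_j\le h_j\Phi_{j-1}$. ∎

### B.4 Proof of Theorem 3

Take $\theta_x(y)=\Theta_{yx}$. Since the $h_x$ are nondecreasing, Lemmas 2 and 3 give
$$\Big(\prod_{x=2}^j\sigma_x^2\Big)^{1/(j-1)}\ge\frac{j}{h_j^2},\qquad 2\le j\le k.\tag{9}$$
Carleman's inequality [7] states that $\sum_i(a_1\cdots a_i)^{1/i}\le e\sum_ia_i$ for nonnegative $a_i$. Also $h_j\le e^{\varepsilon_j}-e^{-\varepsilon_j}\le2/r_j$. Summing (9) over $j$ proves (2).

For equal budgets, (9) with $j=k$ and AM–GM prove (4). The asymptotic statement follows because (1) is at most $k(k-1)r_1^2+2kr_1+1$.

To prove (3), put $R=\sum_{x\ge2}r_x$. Expanding (1) as $\sum_{x\ne x'}(p_x+r_x)(p_{x'}+r_{x'})$ gives
$$V(Q_{\rm IPRR})\le R^2+2(1+r_1)R+2(1+r_1).\tag{10}$$
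We bound the three terms.

*First term.* By Cauchy–Schwarz, $R^2\le\ln k\cdot\sum_{j\ge2}jr_j^2$. Alternatively, group the indices $j\ge2$ by budget. A group of $g$ indices has $\sum j\ge g^2/2$, so Cauchy–Schwarz over the groups gives $R^2\le2L\sum_{j\ge2}jr_j^2$. By (2), $R^2\le4e\min\{2L,\ln k\}\,V(Q)$.

*Second term.* Let $p=\delta_1$ and $2\le x\le k$, and put $f=Q(Y|x)/Q(Y|1)$. The corresponding ratio for $Q^{(x)}$ lies in $[e^{-\varepsilon_1},e^{\varepsilon_x}]$ by B.3, and post-processing preserves this range. As $\mathbb Ef=1$,
$$\operatorname{Var}f\le(1-e^{-\varepsilon_1})(e^{\varepsilon_x}-1)=\frac1{(1+r_1)r_x}.$$
Unbiasedness gives $\operatorname{Cov}(\theta_x,f)=1$, so $\sigma_x^2\ge(1+r_1)r_x$. Hence $(1+r_1)R\le V(Q)$.

*Third term.* Let $p=(\delta_1+\delta_2)/2$, $m=pQ$, and $f=\big(Q(Y|2)-Q(Y|1)\big)/m_Y$. Then $\mathbb Ef=0$, $|f|\le2$ and $\operatorname{Cov}(\theta_2,f)=1$. Lemma 1 gives $\mathbb E|f|\le2(1-e^{-\varepsilon_1})$, so $\operatorname{Var}f\le4/(1+r_1)$. Hence $1+r_1\le4V(Q)$.

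Substituting these bounds into (10) proves (3). ∎

### B.5 Proof of Theorem 4

**Lower bound.** Discard answers that are never produced, and put $\Phi_j=\Phi_j(Q^{(j)})$. We claim that for $b\geq 1$ and $j+b\le k$,
$$\Phi_{j+b}\le4^{\,b+s}\big(\sqrt b\,\sinh\varepsilon\big)^b\,\Phi_j.\tag{11}$$

Stage $j+b$ has $N\le j+b+s$ protected answers. Let $\bar v(y)$ consist of the first $j$ coordinates of $v^{(j+b)}(y)$. As in (8), it is a convex combination of the vectors $v^{(j)}(z)$.

The last $b$ coordinates lie in $[e^{-\varepsilon},e^\varepsilon]$. Subtract $\cosh\varepsilon$ times the first row, which is all ones, from each of these rows. No maximal minor changes, and their entries become at most $\sinh\varepsilon$ in absolute value.

Expand each maximal minor along the last $b$ rows. By Hadamard's inequality, each $b\times b$ minor of those rows is at most $(\sqrt b\sinh\varepsilon)^b$ in absolute value. Each $j$-set of answers lies in $\binom{N-j}{b}\le2^{b+s}$ sets of size $j+b$. Thus
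$$\Phi_{j+b}\le2^{b+s}\big(\sqrt b\sinh\varepsilon\big)^b\sum_{|S|=j}\big|\det(\bar v(y))_{y\in S}\big|.$$

Choose independent random answers $z(y)$ with $\mathbb E\,v^{(j)}(z(y))=\bar v(y)$, and let $N_z$ count the $y$ with $z(y)=z$. By multilinearity, the last sum is at most
$$\mathbb E\sum_{|S_0|=j}\big|\det(v^{(j)}(z))_{z\in S_0}\big|\prod_{z\in S_0}N_z .$$
A nonzero product satisfies $\prod N_z\le\prod2^{N_z-1}\le2^{N-j}\le2^{b+s}$. This proves (11).

Go from stage 1 to stage $k$ in $\lceil(k-1)/(s+1)\rceil$ steps, each with $b\le s+1$. Since $s\le k-1$, the exponents $b+s$ sum to at most $3(k-1)$. Also $\Phi_1\le s+1\le2^{k-1}$. Hence
$$\Phi_k\le\big(128\sqrt{s+1}\,\sinh\varepsilon\big)^{k-1}.$$
Lemma 2 with $M=Q^{(k)}$ and AM–GM give the lower bound.

**Upper bound.** We arrange the block Hadamard response of [2] into a chain. Let $B=2^t$ be the largest power of two not exceeding $s+2$. Put $r=1/(e^\varepsilon-1)$ and $\nu=2r/B$.

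Split $\mathcal D_S$ into consecutive blocks of $B-1$ items, the last possibly shorter. Give the items of each block distinct nonzero labels $a_x\in\mathbb F_2^t$. Each block has $B-1$ protected answers, indexed by the nonzero $\xi\in\mathbb F_2^t$. An answer *matches* $x$ if it belongs to the block of $x$ and $\langle a_x,\xi\rangle=1$. Each item has $B/2$ matching answers.

At stage $j$, the blocks that meet $\{1,\dots,j\}$ are *open*. They have $N_j\le j+B-2\le j+s$ answers in total. Put $Z_j=1+\nu N_j$, and define $Q^{(j)}$ as follows.

- Every item gives each open answer probability $\nu/Z_j$.
- An item in $\{1,\dots,j\}$ spreads the remaining probability $1/Z_j$ evenly over its matching answers.
- Any other item puts the remaining probability on its revealing answer.

The likelihood ratio of a protected answer is at most $1+2/(B\nu)=e^\varepsilon$.

To obtain $Q^{(j)}$ from $Q^{(j-1)}$, proceed in two steps. If a new block opens, replace the answer by a uniform answer of that block with probability $1-Z_{j-1}/Z_j$. Then replace the revealing answer of $j$ by a uniform answer matching $j$. So this is a chain with $s$ spare answers.

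For $x\in\mathcal D_S$, let $\chi_x$ equal $1$ on the answers matching $x$, $-1$ on the other answers of its block, and $0$ elsewhere. Its sum over the block is 1. Distinct nonzero labels are linearly independent, so $\chi_x$ averages to zero over the answers matching any other item. Hence $\theta_x=Z_k\chi_x-\nu$ is unbiased. For $x\in\mathcal D_N$, let $\chi_x$ be the indicator of the revealing answer of $x$, and let $\theta_x=Z_k\chi_x$.

At every answer, $\sum_x\chi_x^2\le B-1$. The loss is therefore at most $(B-1)Z_k^2$. Since $N_k\le2k$, we have $Z_k\le1+4kr/B$. Using $(s+1)/2\le B\le2k$, $r\le1/\varepsilon$ and $\varepsilon\le1$,
$$(B-1)Z_k^2\le2B+\frac{32k^2r^2}{B}\le\frac{40k^2}{B\varepsilon^2}\le\frac{80k^2}{(s+1)\varepsilon^2}.$$

When $k=B-1$ there is a single block and $Z_k\le1+2r=\coth(\varepsilon/2)$. This gives the bound used in Section 7, for every $\varepsilon>0$. ∎
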